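# GENERIC MOSCO CONSISTENCY FOR APPROXIMATE STOCHASTIC PROGRAMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic consistency theorem of Hess and Seri turns scalar laws of large numbers for transition probabilities $\mathbb P_n$ into almost-sure epi-convergence of expectation functions on a separable metric space. We determine the separable Banach spaces in which this conclusion can be strengthened to Mosco convergence, with the lower inequality tested along measurable sequences. The integrand is nonnegative, jointly measurable, and weakly lower semicontinuous on bounded sets. We assume that $\mathbb P_n(B)\to\mathbb P(B)$ almost surely for each measurable $B$, together with an upper bound at countably many points. The strengthened theorem holds if and only if the space contains no *peaking tree*, a configuration modelled on the indicator functions in $C(\{0,1\}^{\mathbb N})$. If there is such a tree, as in $C[0,1]$, it fails even for a hinge loss and i.i.d. data. In a class that includes all separable $L^1$-spaces and all separable spaces not containing $\ell^1$, Mosco convergence holds outside a single negligible set, and weak sequential lower semicontinuity suffices.

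**Key words.** stochastic programming, Mosco convergence, epigraphical convergence, transition probabilities, nonreflexive Banach spaces

**AMS subject classifications.** 90C15, 49J45, 60F15, 46B20

## 1. Introduction.

Many problems of stochastic control and nonparametric estimation can be written as

$$\inf_{\theta\in\Theta}\varphi(\theta),\qquad \varphi(\theta)=\int_{\mathbf Y}g(y,\theta)\,\mathbb P(dy),\tag{1.1}$$

where $\Theta$ lies in a Banach space $X$. In practice one solves

$$\inf_{\theta\in\Theta}\varphi_n(\xi,\theta),\qquad \varphi_n(\xi,\theta)=\int_{\mathbf Y}g(y,\theta)\,\mathbb P_n(\xi,dy),\tag{1.2}$$

where $\mathbb P_n$ approximates $\mathbb P$ and depends on a random element $\xi$. Hess and Seri [10, Theorem 3.1] derive the almost-sure epi-convergence of $\varphi_n$ to $\varphi$ from the behavior of certain scalar integrals, however $\mathbb P_n$ is produced. Feinberg, Kasyanov, and Royset [5] extend this to integrands that vary with $n$.

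These theorems are metric. In infinite dimensions, compactness is usually available only for the weak topology, and the appropriate notion is Mosco convergence, which requires the lower epigraphical inequality along weakly convergent sequences. The metric theory gives this when $\Theta$ is weakly compact and $X$ is separable. It also gives it, ball by ball, when $X^*$ is separable. When $X^*$ is not separable, as for $L^1[0,1]$, $W^{1,1}(0,1)$, or $C[0,1]$, the balls are not weakly metrizable.

Our main result (Theorem 3.1) is a necessary and sufficient condition on a separable space $X$ for the generic theorem to hold in Mosco's sense along measurable sequences. It concerns nonnegative, possibly nonconvex integrands that are weakly lower semicontinuous (l.s.c.) on bounded sets. The condition involves no measure and no integrand. When it fails, there is a counterexample with i.i.d. sampling and a convex, 1-Lipschitz integrand.

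A second result (Theorem 3.2) gives almost-sure Mosco convergence in the usual sense, for weakly sequentially l.s.c. integrands, in a class of separable spaces containing $L^1$, $W^{1,1}$, and those without a copy of $\ell^1$. A third (Theorem 3.3) shows that weak neighborhoods can replace weakly convergent sequences, on bounded sets, exactly when $X$ does not contain $\ell^1$. As in [10], the assumptions on $\mathbb P_n$ are scalar and one-sided. The test functions differ from those of [10], which is unavoidable (Remark 3.1).

The closest earlier results on Mosco convergence are set in reflexive spaces. King and Wets [13] treat convex integrands under i.i.d. sampling, and Lucchetti and Wets [14] treat narrowly convergent probabilities. Milz and Surowiec [16] and Geiersbach and Milz [8] handle weak or weak\* convergence through an operator that converts it into norm convergence. The strong law of large numbers (SLLN) for Minkowski averages of random closed sets holds in Mosco's sense in every separable Banach space [11, 20]. Our counterexample shows that the analogous statement for averages of convex functions is false. Ideas borrowed from other work are credited in section 5, where they are used.

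Section 2 sets up the framework, section 3 states the results, and section 4 applies them to concrete spaces. Section 5 contains the proofs. The classical theorems we rely on are listed in Appendix A.

## 2. Approximation schemes and Mosco consistency.

Throughout, $X$ is a separable real Banach space with closed unit ball $B_X$, and $\rightharpoonup$ denotes weak convergence. The closed unit ball of $X^*$, with its compact metrizable weak\* topology, is denoted by $K$. The set $\Theta\subseteq X$ is nonempty and Suslin (for instance, Borel).

Let $(\mathbf Y,\mathcal Y,\mathbb P)$ and $(\Xi,\mathcal X,\mu)$ be probability spaces. A *transition probability* is a map $\mathbb P_n:\Xi\times\mathcal Y\to[0,1]$ that is measurable in its first argument and a probability in its second. We write $\mathbb Eh$ and $\mathbb E_nh$ for the integrals of $h$ with respect to $\mathbb P$ and $\mathbb P_n(\xi,\cdot)$. The variable $\xi$ is often omitted, and "a.s." refers to $\mu$.

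*Example 2.1.* Let $\mathbb P_n=n^{-1}\sum_{i\le n}\delta_{Y_i}$, where the $Y_i$ have law $\mathbb P$ and are pairwise independent or stationary ergodic. By the theorems of Etemadi and Birkhoff, $\mathbb E_nh\to\mathbb Eh$ a.s. for each measurable $h\ge0$.

*Example 2.2.* If $\mathbb P_n\to\mathbb P$ a.s. in total variation, the same holds for bounded $h$. This covers the kernel and plug-in schemes of [10, subsections 4.2 and 4.3].

Functions $f_n$ on $\Theta$ *Mosco-converge* to $f$ if, for every $\theta\in\Theta$,

- (M1) $\liminf_n f_n(\theta_n)\ge f(\theta)$ whenever $\theta_n\rightharpoonup\theta$ in $\Theta$;
- (M2) $\limsup_n f_n(\theta_n)\le f(\theta)$ for some sequence in $\Theta$ converging to $\theta$ in norm.

We call $(\varphi_n)$ *pathwise Mosco consistent* if $\varphi_n(\xi,\cdot)$ Mosco-converges to $\varphi$ for almost every $\xi$. We call it *Mosco consistent along estimators* if, for almost every $\xi$, (M2) holds at every $\theta$, and if

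$$\liminf_n\varphi_n(\xi,\theta_n(\xi))\ge\varphi(\theta(\xi))\quad\text{a.s.}\tag{2.1}$$

for all measurable $\theta_n,\theta:\Xi\to\Theta$ with $\theta_n\rightharpoonup\theta$ a.s. The first property implies the second. In the second, the negligible set in (2.1) may depend on $(\theta_n)$.

## 3. Main results.

Fix a countable set $\Theta_0\subseteq\{\varphi<+\infty\}$ such that $\{(\theta,\varphi(\theta)):\theta\in\Theta_0\}$ is norm dense in $\{(\theta,\varphi(\theta)):\varphi(\theta)<+\infty\}$. Such a set exists because $X\times\mathbb R$ is separable. The assumptions are as follows.

**(B1)** The integrand $g:\mathbf Y\times\Theta\to[0,+\infty]$ is $\mathcal Y\otimes\mathcal B(\Theta)$-measurable. For $\mathbb P$-almost all $y$, the restriction of $g(y,\cdot)$ to each bounded subset of $\Theta$ is weakly l.s.c.

**(B2)** $(\mathbb P_n)$ is a sequence of transition probabilities on $\Xi\times\mathcal Y$.

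**(B3)** For each $\theta\in\Theta_0$, $\limsup_n\varphi_n(\theta)\le\varphi(\theta)$ a.s.

**(B4)** For each bounded measurable $h\ge0$, $\liminf_n\mathbb E_nh\ge\mathbb Eh$ a.s.

Assumption (B4) amounts to $\mathbb P_n(B)\to\mathbb P(B)$ a.s. for each $B\in\mathcal Y$, with a negligible set depending on $B$. Both (B3) and (B4) hold in Example 2.1. They hold in Example 2.2 if $g(\cdot,\theta)$ is bounded for each $\theta\in\Theta_0$.

We also use two weaker assumptions. In **(B1$_s$)**, the semicontinuity in (B1) is replaced by weak sequential lower semicontinuity. In **(B4$_{\mathcal H}$)**, the inequality in (B4) is required only for $h$ in a family $\mathcal H$.

Let $\Delta=\{0,1\}^{\mathbb N}$. Let $\mathbb T$ be the countable set of finite sequences $\tau=(U_1,\dots,U_k)$, $k\ge1$, of pairwise disjoint, possibly empty, clopen subsets of $\Delta$. Write $U(\tau)=U_k$.

**Definition.** A *peaking tree* in $X$ is a bounded family $(x_\tau)_{\tau\in\mathbb T}$ with the following properties.

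- (T1) For every infinite sequence $(U_k)$ of pairwise disjoint clopen sets, $x_{(U_1,\dots,U_k)}\rightharpoonup0$.
- (T2) If $U(\tau_1)\cap\dots\cap U(\tau_p)\neq\emptyset$, then every convex combination of $x_{\tau_1},\dots,x_{\tau_p}$ has norm at least $1$.

The basic example is $x_\tau=1_{U(\tau)}$ in $C(\Delta)$.

**THEOREM 3.1.** *For a separable Banach space $X$, the following statements are equivalent.*

(a) *$X$ contains no peaking tree.*

(b) *For all $\Theta$, $g$, $\mathbb P$, and $(\mathbb P_n)$ satisfying* (B1)–(B4)*, the sequence $(\varphi_n)$ is Mosco consistent along estimators.*

(c) *The conclusion of* (b) *holds whenever $\Theta=X$, $\mathbb P$ is the fair coin-tossing measure on $\Delta$, the $\mathbb P_n$ are the empirical measures of an i.i.d. sample from $\mathbb P$, and*

$$g(y,\theta)=\bigl(1-\langle s(y),\theta\rangle\bigr)^+\tag{3.1}$$

*for a Borel map $s:\Delta\to K$.*

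*Remark 3.1.* (i) In [10], the lower bound is assumed only for the Lipschitz approximations of $g$. This cannot give Mosco convergence, even in $\ell^2$. Take $\mathbb P=\delta_0$, $\mathbb P_n=\delta_n$, $g(0,\cdot)=1$, and $g(n,\theta)=(1-\langle e_n,\theta\rangle)^+$. Then $g$ equals its Lipschitz approximations and $\varphi_n\to1$ pointwise, but $\varphi_n(e_n)=0$.

(ii) In [10], $\Theta_0$ is only assumed dense in $\Theta$, although the proof applies the upper bound at other points. Density alone is insufficient. Take $\Theta=[0,1]$, $\mathbb P=\delta_0$, $\mathbb P_n=\delta_1$, $0\notin\Theta_0$, and $g=1$ except that $g(0,0)=0$. The epi-limit is then $1$, whereas $\varphi(0)=0$. This explains our choice of $\Theta_0$.

(iii) The lower inequalities in our theorems do not use (B3), and they extend to signed integrands. Suppose that, for each integer $\rho$, one has $g(y,\cdot)\ge-a_\rho(y)$ on $\Theta\cap\rho B_X$, where $a_\rho\ge0$ is finite and integrable and $\limsup_n\mathbb E_na_\rho\le\mathbb Ea_\rho$ a.s. Then it suffices to apply the results to $g+a_\rho$ on that set.

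We turn to pathwise consistency. Call a sequence $N_1\supseteq N_2\supseteq\cdots$ of subsets of $X$ *admissible* if every sequence $z_m\in N_m$ has a weakly Cauchy subsequence. We say that $X$ has *property* (S) if there is a countable family $\mathcal N$ of subsets of $X$ such that every weakly convergent sequence lies in $\bigcap_mN_m$ for some admissible sequence $(N_m)$ in $\mathcal N$. This definition is modelled on countable $k$-networks for the weak topology (see [7]). Examples are given in Proposition 4.1.

**THEOREM 3.2.** *Suppose that $X$ has property* (S) *and that* (B1$_s$) *holds. There is a countable family $\mathcal H$ of bounded nonnegative measurable functions, depending only on $X$, $\Theta$, $g$, and $\mathbb P$, such that* (B2)*,* (B3)*, and* (B4$_{\mathcal H}$) *imply pathwise Mosco consistency.*

*Remark 3.2.* Every Suslin metric space is homeomorphic to a subset of a norm compact cube in $\ell^2$, on which weak and norm convergence coincide. Epi-convergence on such spaces is therefore a special case of the conclusion of Theorem 3.2.

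Epi-limits can also be defined through neighborhoods. For the weak topology this leads to a smaller class of spaces.

**THEOREM 3.3.** *The space $X$ contains no isomorphic copy of $\ell^1$ if and only if the following holds. Whenever $\Theta$ is bounded and* (B1$_s$) *and* (B2)–(B4) *are satisfied, one has, for almost every $\xi$ and all $\theta\in\Theta$,*

$$\sup_V\liminf_n\inf_{V\cap\Theta}\varphi_n=\sup_V\limsup_n\inf_{V\cap\Theta}\varphi_n=\varphi(\theta),\tag{3.2}$$

*where $V$ ranges over the weak neighborhoods of $\theta$.*

For spaces that have neither property (S) nor a peaking tree, we obtain pathwise consistency only under an additional set-theoretic hypothesis. Recall that a $\boldsymbol\Sigma^1_2$ set is a projection of a coanalytic set.

**COROLLARY 3.4.** *Suppose that all $\boldsymbol\Sigma^1_2$ subsets of Polish spaces are universally measurable. Then Theorem 3.1 remains true with pathwise Mosco consistency in place of Mosco consistency along estimators.*

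This hypothesis follows from Martin's axiom and the negation of the continuum hypothesis, so it is consistent relative to ZFC [15]. We do not know whether it can be removed. It is used nowhere else.

The last result concerns minimizers. The weakly compact set that contains them may depend on $\xi$.

**THEOREM 3.5.** *Suppose that $X$ contains no peaking tree, that* (B1)–(B4) *hold, that $\Theta$ is weakly closed, and that $\varphi$ has a unique minimizer $\theta^\ast$. Let $\tilde\theta_n:\Xi\to\Theta$ be measurable, with $\varphi_n(\tilde\theta_n)\le\inf_\Theta\varphi_n+\varepsilon_n$ and $\varepsilon_n\to0$ a.s. If $\{\tilde\theta_n(\xi):n\ge1\}$ is relatively weakly compact a.s., then*

$$\tilde\theta_n\rightharpoonup\theta^\ast\qquad\text{and}\qquad\inf_\Theta\varphi_n\to\varphi(\theta^\ast)\qquad\text{a.s.}$$

## 4. Applications.

### 4.1. Integrable decision variables and spaces without $\ell^1$.

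Following [19], $X$ is *strongly weakly compactly generated* (SWCG) if there is a weakly compact $G\subseteq X$ such that, for each $\varepsilon>0$, every weakly compact set lies in $aG+\varepsilon B_X$ for some positive integer $a$. For a finite measure $\lambda$, the space $L^1(\lambda)$ is SWCG by the Dunford–Pettis theorem, with $G=\{|x|\le1\}$. The $\sigma$-finite case follows by a change of density.

**PROPOSITION 4.1.** *A separable Banach space has property* (S) *if it does not contain $\ell^1$ or if it is SWCG. Property* (S) *passes to closed subspaces and finite products.*

Theorem 3.2 thus applies to separable $L^1$-spaces and to $W^{1,1}(\Omega)$, which is a closed subspace of $L^1(\Omega)^{d+1}$ for open $\Omega\subseteq\mathbb R^d$. It also applies to spaces such as the James tree space, which has a nonseparable dual and does not contain $\ell^1$. The weak topology of such a space does not even have a countable $k$-network [7, Corollary 5.6].

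*Example 4.1.* On $L^1[0,1]$, let $g(y,\theta)=L(y,\langle a(y),\theta\rangle)+\|\theta\|_1$. Here $a:\mathbf Y\to L^\infty[0,1]$ is any weak\* measurable map, and $L\ge0$ is jointly measurable and l.s.c. in its second argument. Under the sampling schemes of Example 2.1, $(\varphi_n)$ is pathwise Mosco consistent. No convexity or moment condition is needed.

### 4.2. Continuous decision variables.

**COROLLARY 4.2.** *Let $T$ be a compact metric space.*

(a) *If $T$ is countable, then Theorem 3.2 applies to $X=C(T)$.*

(b) *If $T$ is uncountable and $X$ contains an isomorphic copy of $C(T)$, then* (M1) *fails almost surely for some integrand* (3.1) *under i.i.d. sampling.*

In particular, there is no Mosco SLLN for nonnegative convex Lipschitz integrands on $C[0,1]$ or $C^k[0,1]$.

## 5. Proofs.

We begin with three lemmas.

**LEMMA 5.1.** *Under* (B3)*, for almost every $\xi$,* (M2) *holds at every $\theta\in\Theta$.*

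*Proof.* Fix $\xi$ for which the inequality in (B3) holds on all of $\Theta_0$. We may assume $\varphi(\theta)<+\infty$. Take $q_j\in\Theta_0$ with $q_j\to\theta$ and $\varphi(q_j)\to\varphi(\theta)$. Choose $n_1<n_2<\cdots$ such that $\varphi_n(q_j)\le\varphi(q_j)+1/j$ for $n\ge n_j$. Put $\theta_n=q_j$ for $n_j\le n<n_{j+1}$. ∎

The next lemma adapts the Lipschitz approximations of [9, 10] to the weak topology. The distance is replaced by a seminorm chosen separately for each $y$. Let $D$ be a countable dense subset of $X$.

**LEMMA 5.2.** *Assume* (B1) *with $\Theta$ bounded. For $k\ge1$ and $q\in D$, there are a bounded measurable $G_{k,q}:\mathbf Y\to[0,+\infty)$ and measurable maps $s_{k,q,1},\dots,s_{k,q,k}:\mathbf Y\to K$ such that, for all $y\in\mathbf Y$ and $\theta\in\Theta$,*

$$g(y,\theta)\ge G_{k,q}(y)-k\max_{j\le k}|\langle s_{k,q,j}(y),\theta-q\rangle|,\tag{5.1}$$

$$\sup_{k,q}\bigl(\mathbb EG_{k,q}-k\|\theta-q\|\bigr)\ge\varphi(\theta).\tag{5.2}$$

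*Proof.* Let $\widehat{\mathcal Y}$ be the $\mathbb P$-completion of $\mathcal Y$. For $\sigma=(s_1,\dots,s_k)\in K^k$, put $p_\sigma(x)=\max_j|\langle s_j,x\rangle|$. For $z,q\in X$, define

$$g_k(y,z)=\inf_{\theta\in\Theta}\{g(y,\theta)\wedge k+k\|\theta-z\|\},$$

$$H_k(y,\sigma,q)=\inf_{\theta\in\Theta}\{g(y,\theta)\wedge k+kp_\sigma(\theta-q)\}.$$

By (F1), $g_k(\cdot,z)$ is $\widehat{\mathcal Y}$-measurable. Since $p_\sigma\le\|\cdot\|$ and $D$ is dense,

$$H_k(y,\sigma,q)=\inf_{z\in D}\{g_k(y,z)+kp_\sigma(z-q)\}.$$

Hence $H_k(\cdot,\cdot,q)$ is $\widehat{\mathcal Y}\otimes\mathcal B(K^k)$-measurable and upper semicontinuous in $\sigma$. By compactness and (F1), the maximum $G_k(y,q)=\max_\sigma H_k(y,\sigma,q)$ exists, is $\widehat{\mathcal Y}$-measurable, and is attained by an $\widehat{\mathcal Y}$-measurable map $y\mapsto\sigma_{k,q}(y)$. The function $G_k$ is nonnegative, bounded in $y$, $k$-Lipschitz in $q$, and nondecreasing in $k$.

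For $q\in D$, set $G_k(\cdot,q)$ and $\sigma_{k,q}$ equal to zero on a suitable negligible set, so that they become $\mathcal Y$-measurable. This defines $G_{k,q}$ and the $s_{k,q,j}$. Inequality (5.1) holds everywhere because $g\ge0$.

Suppose that $g(y,\cdot)$ is weakly l.s.c., and let $\theta\in\Theta$ and $r<g(y,\theta)$. There are a finite tuple $\sigma$ and $\varepsilon>0$ such that $g(y,\theta')>r$ whenever $\theta'\in\Theta$ and $p_\sigma(\theta'-\theta)<\varepsilon$. Thus $G_k(y,\theta)\ge\min(r,k,k\varepsilon)$ for large $k$. Monotone convergence gives $\sup_k\mathbb EG_k(\cdot,\theta)\ge\varphi(\theta)$. Letting $q\to\theta$ in $D$, for each fixed $k$, yields (5.2). ∎

The third lemma is the heart of the argument. Its Step 2 adapts van Handel's construction of weakly dense sets [21, Proposition 2.4], which builds on [2]. Step 3 uses the Baire category argument behind Fort's theorem [6].

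**LEMMA 5.3.** *Suppose that $X$ contains no peaking tree and that* (B2) *and* (B4) *hold. Let $s:\mathbf Y\to K$ and $x_n:\Xi\to X$ be measurable, with $x_n\rightharpoonup0$ a.s. Then*

$$\int_{\mathbf Y}|\langle s(y),x_n(\xi)\rangle|\,\mathbb P_n(\xi,dy)\to0\quad\text{a.s.}\tag{5.3}$$

*Proof.* We assume that (5.3) fails and construct a peaking tree. Let $\nu$ and $\nu_n(\xi,\cdot)$ be the images of $\mathbb P$ and $\mathbb P_n(\xi,\cdot)$ under $s$. Then $\nu_n(B)\to\nu(B)$ a.s. for each Borel $B\subseteq K$. Put

$$O(x)=\{u\in K:\langle u,x\rangle>1\}.$$

*Step 1: a closed family of weakly null sequences.* After moving $x_n$ by at most $1/n$, we may suppose that it takes countably many values. For $\varepsilon>0$, the integral in (5.3) is at most

$$\varepsilon+\|x_n\|\bigl[\nu_n(O(x_n/\varepsilon))+\nu_n(O(-x_n/\varepsilon))\bigr].$$

Weakly null sequences are bounded. So, after multiplying all the $x_n$ by one nonzero constant, we find $R,\delta>0$ and $\Xi_0\in\mathcal X$ with $\mu(\Xi_0)>0$ such that, on $\Xi_0$,

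$$x_n\rightharpoonup0,\qquad\sup_n\|x_n\|\le R,\qquad\limsup_n\nu_n(O(x_n))\ge\delta.\tag{5.4}$$

Let $D_0\subseteq RB_X$ be the countable set of values taken by the $x_n$ on $\Xi_0$, with the discrete topology. Let $\lambda$ be the image of $\mu|_{\Xi_0}$ under $\xi\mapsto(x_n(\xi))_n$, a finite measure on the Polish space $D_0^{\mathbb N}$.

The sequences $\beta\in D_0^{\mathbb N}$ that are not weakly null form the projection of the Borel set $\{(\beta,u):\langle u,\beta_n\rangle\not\to0\}$. This projection is $\lambda$-measurable by (F3). All its Borel subsets are negligible by (5.4), so it is negligible. By inner regularity, some closed set of positive measure consists of weakly null sequences. Let $C$ be the support of the restriction of $\lambda$ to that set.

A *node* is a finite initial segment $t=\beta|n$ of some $\beta\in C$, and $|t|=n$ is its length. The set $C_t$ of elements of $C$ extending $t$ satisfies $\lambda(C_t)>0$. Put

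$$A(t)=\{\beta_n:\beta\in C_t,\ n>|t|\}.$$

*Step 2: sets that can be met simultaneously.* With the weak topology, $Z=\{\psi\in L^2(\nu):0\le\psi\le1\}$ is compact and metrizable. Let $W(t)$ be the set of $\psi\in Z$ with the following property: for every finite list of Borel sets $B_1,\dots,B_p$ with $\int_{B_i}\psi\,d\nu>0$ for all $i$, there is $x\in A(t)$ with $\nu(B_i\cap O(x))>0$ for all $i$.

A list witnessing $\psi\notin W(t)$ also does so on a neighborhood of $\psi$. Hence $W(t)$ is closed. It decreases as $t$ is extended. We claim that it contains some $\psi$ with $\int\psi\,d\nu\ge\delta$.

For a finite Borel partition $\pi$ of $K$, let $O_\pi(x)$ be the union of the cells $B$ with $\nu(B\cap O(x))>0$. Since $D_0$ is countable, the set $\bigcup_{x\in D_0}(O(x)\setminus O_\pi(x))$ is Borel and $\nu$-negligible. The convergence of $\nu_n$ on this set and on the cells gives

$$\limsup_n\sup_{x\in A(t)}\nu_n(O(x))\le\max_{x\in A(t)}\nu(O_\pi(x))\quad\text{a.s.}$$

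By (5.4), the left side is at least $\delta$ on $\{\xi\in\Xi_0:(x_n(\xi))_n\in C_t\}$, which has positive measure. So there is $x_\pi\in A(t)$ with $\nu(O_\pi(x_\pi))\ge\delta$.

Order the partitions by refinement, and let $\psi\in Z$ be a cluster point of the net $(1_{O_\pi(x_\pi)})$. Then $\int\psi\,d\nu\ge\delta$. Suppose that $\int_{B_i}\psi\,d\nu>0$ for $i\le p$. There is a partition $\pi$ such that every $B_i$ is a union of cells and meets $O_\pi(x_\pi)$. Each $B_i$ then contains a cell that meets $O(x_\pi)$ in positive measure. Thus $\psi\in W(t)$, as claimed.

By compactness, for every $\beta\in C$, the set $W(\beta)=\bigcap_nW(\beta|n)$ also contains some $\psi$ with $\int\psi\,d\nu\ge\delta$.

*Step 3: an extension property.* Choose closed sets $F_j\subseteq Z$, $j\ge1$, whose interiors form a base, and such that every neighborhood of a point contains an $F_j$ containing that point. The set

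$$C^j=\{\beta\in C:W(\beta)\cap F_j\ne\emptyset\}$$

is closed, because $W(\beta)\cap F_j=\emptyset$ implies $W(\beta|n)\cap F_j=\emptyset$ for some $n$. Call $\beta$ *regular* if it lies in the boundary, relative to $C$, of no $C^j$. By Baire's theorem, the regular points are dense in $C$. If $\beta$ is regular and an open set $G\subseteq Z$ meets $W(\beta)$, then $G$ meets $W(\beta')$ for all $\beta'$ near $\beta$. Indeed, $\beta$ is interior to some $C^j$ with $F_j\subseteq G$.

Say that $\beta$ *carries* a Borel set $B$ if some $\psi\in W(\beta)$ is positive $\nu$-almost everywhere on $B$. We prove the following.

> (E) Let $\beta$ be regular and carry $B_1\cup\dots\cup B_p$, where each $B_i$ has positive measure (the $B_i$ need not be distinct). Let $\ell\ge0$ and $I\subseteq\{1,\dots,p\}$. Then there are a regular $\beta'$ with $\beta'|\ell=\beta|\ell$, an integer $\ell'>\ell$, and Borel sets $B_i'\subseteq B_i$ of positive measure such that $B_i'\subseteq O(\beta'_{\ell'})$ for $i\in I$ and $\beta'$ carries $\bigcup_{i\notin I}B_i'$.

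The open set $G=\{\psi\in Z:\int_{B_i}\psi\,d\nu>0\text{ for all }i\}$ meets $W(\beta)$. Choose $n\ge\ell$ such that $G$ meets $W(\beta')$ for all $\beta'\in C_{\beta|n}$. Since $G$ meets $W(\beta|n)$, there are $\gamma\in C_{\beta|n}$ and $\ell'>n$ with $\nu(B_i\cap O(\gamma_{\ell'}))>0$ for all $i$. Take a regular $\beta'\in C_{\gamma|\ell'}$ and a Borel function $\psi'\in W(\beta')\cap G$. Put $B_i'=B_i\cap O(\gamma_{\ell'})$ for $i\in I$, and $B_i'=B_i\cap\{\psi'>0\}$ otherwise. This proves (E).

*Step 4: the tree.* Enumerate $\mathbb T$ as $\tau_1,\tau_2,\dots$, so that each sequence comes after its proper initial segments. Let $\tau_0$ be the empty sequence.

At stage $m$ we choose a regular $\beta^{\tau_m}$, an integer $\ell(\tau_m)$, and a locally constant map $\Gamma_m$ from $\Delta$ to the Borel subsets of $K$ of positive measure, with $\Gamma_m(b)\subseteq\Gamma_{m-1}(b)$. For $\tau\ne\tau_0$, write $x_\tau=\beta^\tau_{\ell(\tau)}$. We require the following for all $\tau\in\{\tau_0,\dots,\tau_m\}$.

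1. $\beta^\tau$ carries the union of the $\Gamma_m(b)$ over those $b$ that lie in none of the sets listed in $\tau$.
2. If $\tau\neq\tau_0$, then $\Gamma_m(b)\subseteq O(x_\tau)$ for $b\in U(\tau)$.
3. If $\tau$ is obtained by appending one set to $\tau^-$, then $\ell(\tau)>\ell(\tau^-)$, and $\beta^\tau$ agrees with $\beta^{\tau^-}$ in the first $\ell(\tau^-)$ coordinates.

To start, take any regular $\beta^{\tau_0}$, put $\ell(\tau_0)=0$, and let $\Gamma_0\equiv\{\psi>0\}$ for some nonzero $\psi\in W(\beta^{\tau_0})$.

At stage $m\ge1$, write $\tau_m=(\tau^-,U)$. Choose a finite clopen partition of $\Delta$ such that $\Gamma_{m-1}$ is constant on each cell and every set listed in $\tau_m$ is a union of cells. Let $Q_1,\dots,Q_p$ be the cells disjoint from the sets listed in $\tau^-$, and let $B_i$ be the value of $\Gamma_{m-1}$ on $Q_i$. By condition 1, we may apply (E) to $\beta^{\tau^-}$, $\ell(\tau^-)$, and $I=\{i:Q_i\subseteq U\}$.

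Put $\beta^{\tau_m}=\beta'$ and $\ell(\tau_m)=\ell'$. Let $\Gamma_m$ equal $B_i'$ on $Q_i$ and $\Gamma_{m-1}$ elsewhere. The three conditions hold for $\tau_m$. They persist for earlier indices because the sets have only shrunk.

The family $(x_\tau)$ is bounded by $R$. Given an infinite sequence $(U_k)$ of disjoint clopen sets, condition 3 shows that the nodes $\beta^\tau|\ell(\tau)$, for $\tau=(U_1,\dots,U_k)$, extend one another. As $C$ is closed, they are initial segments of one element of $C$. The vectors $x_{(U_1,\dots,U_k)}$ form a subsequence of that element, which proves (T1).

Finally, suppose that $b\in U(\tau)$ for finitely many indices $\tau$. For large $m$, any $u\in\Gamma_m(b)$ satisfies $\langle u,x_\tau\rangle>1$ for all of them, by condition 2. Since $\|u\|\le1$, (T2) follows. Thus $X$ contains a peaking tree, a contradiction. ∎

*Proof of Theorem 3.1.* (a)⇒(b). By Lemma 5.1, only (2.1) has to be proved. Apply Lemma 5.2 to each nonempty set $\Theta\cap\rho B_X$, $\rho\in\mathbb N$. This gives countably many functions $G_{k,q}$ and maps $s_{k,q,j}$. Outside one negligible set, $\theta_n\rightharpoonup\theta$, the inequality in (B4) holds for all these functions, and (5.3) holds for all these maps with $x_n=\theta_n-\theta$.

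Fix $\xi$ outside that set, and choose $\rho$ bounding the norms of $\theta(\xi)$ and of all $\theta_n(\xi)$. By (5.1),

$$\varphi_n(\theta_n)\ge\mathbb E_nG_{k,q}-k\|\theta-q\|-k\sum_{j\le k}\mathbb E_n|\langle s_{k,q,j},\theta_n-\theta\rangle|.\tag{5.5}$$

Hence $\liminf_n\varphi_n(\theta_n)\ge\mathbb EG_{k,q}-k\|\theta-q\|$ for all $k$ and $q$. Now (5.2) gives (2.1).

(b)⇒(c). The integrand (3.1) is jointly measurable and weakly continuous in $\theta$. The SLLN gives (B3) and (B4).

(c)⇒(a). Suppose that $(x_\tau)$ is a peaking tree bounded by $R$. For $b\in\Delta$, (T2) and the Hahn–Banach theorem give $u\in K$ such that $\langle u,x_\tau\rangle\ge1$ whenever $b\in U(\tau)$. The set of such pairs $(b,u)$ is closed, because the sets $U(\tau)$ are open. By (F2), there is a Borel map $s:\Delta\to K$ with

$$\langle s(b),x_\tau\rangle\ge1\qquad\text{for }b\in U(\tau).$$

For the corresponding integrand (3.1),

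$$\varphi(0)=1,\qquad\varphi_n(x_\tau)\le(1+R)\,\mathbb P_n(\Delta\setminus U(\tau)).\tag{5.6}$$

Let $(Y_i)$ be the sample, and choose an integer $c$ with $(1+R)2^{-c}\le1/2$. Let $V_i$ be the cylinder of length $i+c$ containing $Y_i$. Put $n_0=0$ and $n_k=k!$ for $k\ge1$, and define

$$S_k=\bigcup_{i\le n_k}V_i,\qquad U_k=S_k\setminus S_{k-1}.$$

The $U_k$ are pairwise disjoint and clopen, and $\mathbb P(S_k)\le2^{-c}$.

Let $M_k$ count the indices $n_{k-1}<i\le n_k$ with $Y_i\in S_{k-1}$. Given the first $n_{k-1}$ observations, $M_k$ is binomial with mean at most $2^{-c}n_k$ and variance at most $n_k$. By Chebyshev's inequality,

$$\mu\bigl(M_k>(2^{-c}+1/k)n_k\bigr)\le k^2/k!.$$

Every other observation in that block lies in $U_k$. The Borel–Cantelli lemma therefore gives

$$\limsup_k\mathbb P_{n_k}(\Delta\setminus U_k)\le\limsup_k\frac{n_{k-1}+M_k}{n_k}\le2^{-c}\quad\text{a.s.}$$

Set $\theta_{n_k}=x_{(U_1,\dots,U_k)}$, and $\theta_n=0$ for all other $n$. Each $\theta_n$ is a measurable function of $Y_1,\dots,Y_n$, and $\theta_n\rightharpoonup0$ by (T1). By (5.6), $\liminf_n\varphi_n(\theta_n)\le1/2<\varphi(0)$ a.s. So (c) fails. ∎

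Theorem 3.2 requires one more lemma. It is a variant of Pol's theorem that separable Rosenthal compacta are bisequential (see [17]), and its proof uses Rosenthal's independent sequences [18].

**LEMMA 5.4.** *Let $\mathcal U$ be an ultrafilter on $X$ that converges weakly to $\theta$ and contains the members of an admissible sequence $(N_m)$. Then $\mathcal U$ contains weakly closed sets $A_1\supseteq A_2\supseteq\cdots$, all containing $\theta$, such that $\theta_j\in A_j$ for all $j$ implies $\theta_j\rightharpoonup\theta$.*

*Proof.* Fix $\varepsilon>0$. Call $L\subseteq K$ *small* if the weakly closed set

$$L^\varepsilon=\{x:|\langle u,x-\theta\rangle|\le\varepsilon\text{ for all }u\in L\}$$

belongs to $\mathcal U$. We show that countably many small sets cover $K$.

Let $G$ be the union of all open subsets of $K$ that can be so covered. By the Lindelöf property, $G$ itself can be so covered. Suppose that $L=K\setminus G$ is nonempty. Then no nonempty relatively open $V\subseteq L$ is small. For every such $V$, the ultrafilter therefore contains $X\setminus V^\varepsilon$. By convergence, it also contains $\{x:\inf_{u\in V}|\langle u,x-\theta\rangle|<\varepsilon/2\}$.

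Starting from $V_\emptyset=L$, we can thus choose $z_m\in N_m$ inductively so that, for every $w\in\{0,1\}^{m-1}$, both sets

$$V_{w1}=\{u\in V_w:|\langle u,z_m-\theta\rangle|>\varepsilon\},\qquad V_{w0}=\{u\in V_w:|\langle u,z_m-\theta\rangle|<\varepsilon/2\}$$

are nonempty. By compactness, for every $J\subseteq\mathbb N$ there is $u\in L$ such that $|\langle u,z_m-\theta\rangle|$ is at least $\varepsilon$ for $m\in J$ and at most $\varepsilon/2$ for $m\notin J$. Hence $(z_m)$ has no weakly Cauchy subsequence, contrary to admissibility.

For each $l\ge1$, we can now write $K=\bigcup_iL_{i,l}$ with $L_{i,l}^{1/l}\in\mathcal U$. Put $A_j=\bigcap_{i,l\le j}L_{i,l}^{1/l}$. If $\theta_j\in A_j$, then for every $u\in K$ and every $l$ one has $|\langle u,\theta_j-\theta\rangle|\le1/l$ for large $j$. ∎

*Proof of Theorem 3.2.* For real $r$, call $A\subseteq X$ *$r$-good* if there is a bounded $\mathcal Y$-measurable $h\ge0$ such that

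$$\mathbb Eh>r,\qquad g(y,\theta')\ge h(y)\quad\text{for all }y\in\mathbf Y,\ \theta'\in A\cap\Theta.$$

*Claim.* If $\theta\in\Theta$, $r<\varphi(\theta)$, and $(N_m)$ is admissible, then there are $m$ and a weakly open $V\ni\theta$ such that finitely many $r$-good sets cover $V\cap N_m$.

Suppose not. Then the sets $(V\cap N_m)\setminus A$, with $A$ a finite union of $r$-good sets, form a filter base. An ultrafilter containing it converges weakly to $\theta$, contains every $N_m$, and contains no $r$-good set. Take $(A_j)$ from Lemma 5.4 and put

$$h_j(y)=j\wedge\inf\{g(y,\theta'):\theta'\in A_j\cap\Theta\}.$$

These functions increase with $j$ and are measurable for the completion of $\mathcal Y$, by (F1). Sequential lower semicontinuity gives $\lim_jh_j(y)\ge g(y,\theta)$ for almost all $y$. So $\mathbb Eh_j>r$ for some $j$. Setting $h_j$ equal to zero on a suitable negligible set shows that $A_j$ is $r$-good. This contradiction proves the claim.

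For rational $r$ and $N\in\mathcal N$, consider all weakly open $V$ such that finitely many $r$-good sets cover $V\cap N$. These sets are norm open and $X$ is separable, so a countable subfamily $\mathcal V(r,N)$ has the same union. For each $V\in\mathcal V(r,N)$, fix such a finite cover and the corresponding functions $h$. Let $\mathcal H$ be the countable family of all functions so obtained.

We conclude by the Blum–DeHardt bracketing argument [1] in its one-sided form (see [4]). Fix $\xi$ such that $\liminf_n\mathbb E_nh\ge\mathbb Eh$ for all $h\in\mathcal H$. If $V\in\mathcal V(r,N)$ has associated functions $h^1,\dots,h^p$, then

$$\liminf_n\inf_{V\cap N\cap\Theta}\varphi_n\ge\liminf_n\min_{i\le p}\mathbb E_nh^i>r.\tag{5.7}$$

Let $\theta_n\rightharpoonup\theta$ in $\Theta$, and let $r<\varphi(\theta)$ be rational. Property (S) gives an admissible sequence $(N_m)$ in $\mathcal N$ whose members contain every $\theta_n$. By the claim, $\theta\in V$ for some $m$ and some $V\in\mathcal V(r,N_m)$. Then $\theta_n\in V\cap N_m$ for large $n$, and (5.7) gives $\liminf_n\varphi_n(\theta_n)>r$. This proves (M1), and Lemma 5.1 gives (M2). ∎

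*Proof of Theorem 3.3.* Suppose that $X$ does not contain $\ell^1$. By (F4), a constant sequence of balls is admissible. So the preceding proof applies with $\mathcal N=\{\rho B_X:\rho\in\mathbb N\}$. Take a ball $N\in\mathcal N$ containing $\Theta$. The claim and (5.7) show that the first member of (3.2) is at least $\varphi(\theta)$. Lemma 5.1 shows that the second is at most $\varphi(\theta)$.

Conversely, suppose that $\sum|a_j|\le\|\sum a_je_j\|\le R\sum|a_j|$ for all finitely supported $(a_j)$. By the Hahn–Banach theorem and (F2), there is a Borel map $s:\Delta\to K$ with $\langle s(y),e_j\rangle=y_j$ for all $j$. Take $\Theta=2RB_X$ and $g(y,\theta)=(1-|\langle s(y),\theta\rangle|)^+$, with i.i.d. sampling from the coin-tossing measure.

Then $\varphi(0)=1$, and $\varphi(e_i-e_j)=1/2$ for $i\ne j$. Since $(e_j)$ is bounded, every weak neighborhood of $0$ contains such a difference. By the SLLN at these countably many points, the first member of (3.2) at $\theta=0$ is at most $1/2$ a.s. ∎

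*Proof of Corollary 3.4.* Only (a)⇒(b) needs an argument. Let $\mathcal M$ be the Polish space of Borel probabilities on $K$. The set

$$\Bigl\{((\kappa_n),(x_n))\in\mathcal M^{\mathbb N}\times X^{\mathbb N}:x_n\rightharpoonup0,\ \limsup_n\int|\langle u,x_n\rangle|\,\kappa_n(du)>0\Bigr\}$$

is coanalytic. By (F3), it contains the coanalytic graph of a map $\Phi$ defined on its projection $\Lambda\subseteq\mathcal M^{\mathbb N}$. The set $\Lambda$ and the preimages of Borel sets under $\Phi$ are $\boldsymbol\Sigma^1_2$. So $\Phi$, extended by zero, is universally measurable.

Fix a measurable $s:\mathbf Y\to K$, with image measures $\nu_n$ as in Lemma 5.3. Apply that lemma to an $\mathcal X$-measurable version of $\xi\mapsto\Phi((\nu_n(\xi,\cdot))_n)$. It follows that $(\nu_n)_n\notin\Lambda$ a.s. In other words, outside one negligible set, (5.3) holds for all weakly null sequences at once. Since (5.5) involves only countably many maps $s$, it now gives (M1) for almost every $\xi$. ∎

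*Proof of Theorem 3.5.* By (M2) at $\theta^\ast$,

$$\limsup_n\varphi_n(\tilde\theta_n)\le\varphi(\theta^\ast)\quad\text{a.s.}\tag{5.8}$$

Let $\{u_i:i\ge1\}$ be a symmetric dense subset of $K$. These functionals generate the Borel $\sigma$-field of $X$, and the weak topology of each weakly compact set. If $\tilde\theta_n\rightharpoonup\theta^\ast$ does not hold a.s., then, after relabelling, $\limsup_n\langle u_1,\tilde\theta_n-\theta^\ast\rangle>0$ on a set $\Xi_1$ of positive measure on which the compactness assumption holds.

On $\Xi_1$, extract successive subsequences along which $\langle u_1,\tilde\theta_n\rangle$, $\langle u_2,\tilde\theta_n\rangle,\dots$ converge to their current upper limits. At the $k$th step of each extraction, take the first later index at which the value is within $1/k$ of that limit. The diagonal indices $n_k(\xi)$ are measurable, and $\tilde\theta_{n_k}$ converges weakly to a measurable $\theta\in\Theta\setminus\{\theta^\ast\}$.

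On $\Xi_1$, put $\theta_n=\tilde\theta_n$ if $n$ is one of the $n_k$, and $\theta_n=\theta$ otherwise. Off $\Xi_1$, put $\theta_n=\theta=\theta^\ast$. Then (2.1) and (5.8) give $\varphi(\theta)\le\varphi(\theta^\ast)$ a.s. on $\Xi_1$, contradicting uniqueness.

Hence $\tilde\theta_n\rightharpoonup\theta^\ast$ a.s. Now (2.1) and (5.8) give $\varphi_n(\tilde\theta_n)\to\varphi(\theta^\ast)$ a.s., and the infima have the same limit. ∎

*Proof of Proposition 4.1.* If $X$ does not contain $\ell^1$, take $\mathcal N=\{\rho B_X:\rho\in\mathbb N\}$ and use (F4).

If $X$ is SWCG, let $\mathcal N$ consist of the finite intersections of the sets $aG+j^{-1}B_X$, with $a,j\in\mathbb N$. A weakly convergent sequence lies in $N_m=\bigcap_{j\le m}(a_jG+j^{-1}B_X)$ for suitable $a_j$ and all $m$. If $z_m\in N_m$, choose $v_{m,j}\in a_jG$ within $1/j$ of $z_m$ for $j\le m$. By (F4) and diagonalization, there is a subsequence of indices $m$ along which $v_{m,j}$ converges weakly for every $j$. Along it, $(z_m)$ is weakly Cauchy.

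For a closed subspace, intersect the members of $\mathcal N$ with it. For a finite product, take products of members. ∎

*Proof of Corollary 4.2.* If $T$ is countable, then $C(T)^*=\ell^1(T)$ is separable. So $C(T)$ does not contain $\ell^1$, and Proposition 4.1 applies.

If $T$ is uncountable, then $C(T)$ is isomorphic to $C(\Delta)$ by (F5). In $C(\Delta)$, the family $x_\tau=1_{U(\tau)}$ satisfies (T1), because the masses of disjoint sets under a finite measure tend to zero. It satisfies (T2) by evaluation at a common point. After rescaling, its image under an isomorphic embedding is a peaking tree. The proof of (c)⇒(a) in Theorem 3.1 then gives the almost-sure failure of (M1). ∎

## Appendix A. Facts about measurability and weak compactness.

**(F1)** Let $(\mathbf Y,\mathcal Y,\mathbb P)$ be complete, let $S$ be a Suslin space, and let $A\in\mathcal Y\otimes\mathcal B(S)$. The projection of $A$ on $\mathbf Y$ is measurable, and $A$ contains the graph of a measurable map defined on that projection [3, Theorems III.22 and III.23].

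**(F2)** A closed subset of a product of two compact metrizable spaces, with all vertical sections nonempty, contains the graph of a Borel map [12, Theorem 18.18].

**(F3)** Analytic subsets of Polish spaces are universally measurable. A coanalytic subset of a product of two Polish spaces contains the coanalytic graph of a map defined on its projection (Kondô's theorem). See [12, Theorems 21.10 and 36.14].

**(F4)** In a Banach space not containing $\ell^1$, every bounded sequence has a weakly Cauchy subsequence [18]. Weakly compact subsets of Banach spaces are weakly sequentially compact (Eberlein–Šmulian theorem).

**(F5)** If $T$ is an uncountable compact metric space, then $C(T)$ is isomorphic to $C(\Delta)$ (Miljutin's theorem).
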